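\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\rank{\operatorname{rank}}
\newcommand\tr{\operatorname{tr}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\eps{{\varepsilon}}
\newcommand\CB{{\mathcal B}}
\newcommand\CF{{\mathcal F}}
\newcommand\CK{{\mathcal K}}
\newcommand\CQ{{\mathcal Q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Exact singular vectors under Bernoulli perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n\times n$ matrix of rank $r$ and let $E$ be a matrix of independent random signs. The first singular vector of $A+E$ approximates that of $A$ when the first singular value and the gap after it are large. We study a different question:

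\vskip2mm
\centerline{\it Can the noise be removed exactly, whatever the spectrum of $A$?}
\vskip2mm

We give a polynomial time algorithm which, for almost every $E$ and for all $A$ simultaneously, recovers $A$ exactly outside $O(r\log n)$ rows and columns. No method, efficient or not, can improve the order of this bound. If $A$ is fixed and its rank survives the deletion of any $Cr\log n$ rows or columns, or if its leverage scores are at most $c/\log n$, then we recover all of $A$, and with it the singular vectors. No assumption on the singular values is needed.
\end{abstract}

\maketitle

{\it MSC indices: 65F15, 15B52, 62H25}

\section{Introduction}

The leading singular vectors of a data matrix usually have to be computed from a noisy copy of that matrix. Vu \cite{Vu} studied the following model of this task.

\begin{problem}\label{problem}
Let $A$ be a real $n\times n$ matrix of rank $r\ge1$, with singular values $\sigma_1\ge\sigma_2\ge\dots$ and singular vectors $v_1,v_2,\dots$. Let $E$ be a random Bernoulli matrix, that is, a matrix of independent uniform signs. Given $Y:=A+E$, compute the first few $v_i$.
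\end{problem}

Throughout, $n$ is sufficiently large and logarithms are natural. A {\it line} of a matrix is a row or a column. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. Running times refer to rational input and are measured in its bit length.

\subsection{Perturbation bounds}

The usual approach to Problem \ref{problem} is to output the singular vectors $v_i'$ of $Y$. Put $\delta:=\sigma_1-\sigma_2$. Wedin's theorem \cite{Wed} guarantees that $v_1'$ is close to $v_1$ when $\delta\gg\sqrt n$. Vu showed that, for $r\le n^{.99}$ and polynomially bounded $\sigma_1$, with probability $1-o(1)$
$$\sin^2\angle(v_1,v_1')\le C\max\Big(\frac{\sqrt{r\log n}}{\delta},\frac{n}{\delta\sigma_1},\frac{\sqrt n}{\sigma_1}\Big).$$
This estimate has been sharpened since; see for instance \cite{OVW}. Two restrictions are inherent in all bounds on $v_1'$. The gap cannot be too small, and $\sigma_1$ has to be at least of order $\sqrt n$.

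\subsection{Exact computation}

One of the reasons given in \cite{Vu} for working with Bernoulli noise is that real noise is discrete. The proofs there make no use of discreteness, and neither does the estimator $v_1'$. Yet discreteness is strong information: each entry of $A$ is one of the two numbers $Y_{ij}\pm1$.

\begin{question}\label{question}
Knowing only that $A$ has low rank, how much of $A$ can one compute exactly from $Y$? When can one compute $v_1$ with no error at all?
\end{question}

It is known that non-gaussian noise allows one to beat spectral methods \cite{PWBM}. The results on exact recovery that we are aware of all place further assumptions on $A$. Tran and Vu \cite{TV} round a truncated singular value decomposition. They allow general noise and missing entries, but need $A$ to be incoherent, with entries on a known grid, $r\le\log^2n$ and $\sigma_1$ large. He et al.\ \cite{He} predict exact recovery under noise with atoms for random, rotationally invariant $A$, assuming a conjecture on message passing.

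The closest result is that of Ganesh, Wright, Li, Cand\`es and Ma \cite{GWLCM} on dense error correction. Write $A=U\Sigma V^T$, where $U$ and $V$ have $r$ orthonormal columns. Let $\ell(A)$ be the largest {\it leverage score}, that is, the largest diagonal entry of $UU^T$ or $VV^T$. If we subtract a fresh Bernoulli matrix from $Y$, then about half of the noise entries vanish and the others have random signs. The theorem of \cite{GWLCM} then recovers a fixed $A$, provided
\begin{equation}\label{old}
\ell(A)\le\frac{c}{\log^2n}\qquad\text{and}\qquad\|UV^T\|_\infty\le\frac{c}{\sqrt n\log n}.
\end{equation}

Without some assumption, full recovery is impossible, as one sees from matrices with a single non-zero row. It is then natural to give up a few lines. Kelner et al.\ \cite{KLLST} took this view of matrix completion, where the positions of the correct entries are known, and recovered $99\%$ of the rows and columns of a fixed low rank matrix.

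\subsection{Low rank data and exact recovery}

We begin with a consequence of our results for Problem \ref{problem}.

\begin{corollary}\label{cor}
There are a constant $c>0$ and a polynomial time algorithm such that the following holds. Assume that $r\le cn/\log n$, and that any $r$ rows and any $r$ columns of $A$ are linearly independent. Then with probability $1-o(1)$ the algorithm computes $A$ exactly from $A+E$.
\end{corollary}

Thus the singular vectors are determined exactly, however small $\delta$ and $\sigma_1$ may be. For an example, take $A_{ij}=\alpha_i\beta_j(i+j)^{r-1}$ with arbitrary non-zero $\alpha_i,\beta_j$. By choosing these numbers one can make $A$ as badly conditioned, and its singular vectors as localized, as one likes.

The corollary rests on our main theorem, which assumes nothing about $A$.

\begin{theorem}\label{theorem:main} (Noise removal theorem)
There are a constant $C$ and a deterministic polynomial time algorithm such that, with probability $1-o(1)$, a random Bernoulli matrix $E$ has the following property. For every $r\ge 1$ and every $A$ of rank at most $r$, the algorithm, given $A+E$, returns a matrix which equals $A$ outside at most $Cr\log n$ lines.
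\end{theorem}

The algorithm is not told $r$, and $A$ may be chosen after $E$ is seen. The number of lines is best possible, even for $A$ independent of $E$ and with unlimited computation.

\begin{proposition}\label{prop:lower}
For every $1\le r\le n/\log_2n$ there is a random matrix $A$ of rank at most $r$, independent of $E$, such that the following holds. For any estimator based on $A+E$, with probability $1-o(1)$, at least $\frac15r\log n$ lines are needed to cover the entries where the estimator differs from $A$.
\end{proposition}

Let us now turn to conditions under which no line is lost. Let $d(A)$ be the least number of non-zero coordinates of a non-zero vector in the row space or the column space of $A$. Equivalently, $d(A)$ is the least number of rows, or of columns, whose deletion lowers the rank.

\begin{theorem}\label{theorem:exact}
There are a constant $C$ and a polynomial time algorithm such that the following holds. If $A$ is a fixed matrix of rank $r$ with $d(A)\ge Cr\log n$, then with probability $1-o(1)$ the algorithm computes $A$ exactly from $A+E$.
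\end{theorem}

Corollary \ref{cor} is the case $d(A)=n-r+1$. For incoherent matrices, a single convex program suffices. Let
$$\CB:=\{X:\|X-Y\|_\infty\le1\}.$$

\begin{theorem}\label{theorem:sdp}
If $A$ is a fixed matrix with $\ell(A)\le1/(600\log n)$, then with probability $1-o(1)$, $A$ is the unique minimizer of $\|X\|_*$ over $\CB$.
\end{theorem}

Compared with \eqref{old}, this saves a logarithm in the first condition and removes the second. For general sparse errors, a condition of the second kind cannot be dropped unless the planted clique problem is easy \cite{Chen}. The hypotheses of Theorems \ref{theorem:exact} and \ref{theorem:sdp} are sharp up to the constants when $r=1$; see Appendix \ref{section:lower}.

\vskip2mm

{\it The method.} Our key lemma (Lemma \ref{lemma:key}) says that a matrix which follows the signs of $E$ and is close to rank $k$ must be small outside $O(k\log n)$ lines. It can be seen as a stable version of the minrank bounds for random graphs \cite{GRW,ABGMM}. It is derived from an inequality of the kind used in \cite{FS}, where several logarithms are lost. To lose only one, we combine sample compression \cite{LW} with the strong convexity of $-\log\det$, which Christiano \cite{Chr} used to remove a logarithm in online learning. Our algorithm combines reweighted least squares for the log-determinant \cite{MF} with the idea of scaling down rows of high leverage \cite{CLMMPS}.

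\vskip2mm

Section \ref{section:lemma} contains the tools and the key lemma. The three theorems are proved in Sections \ref{section:main}, \ref{section:exact} and \ref{section:sdp}. Section \ref{section:extension} treats other discrete noise, and Proposition \ref{prop:lower} is proved in the appendix.

\section{Preliminaries: Linear Algebra and Probability}\label{section:lemma}

When a set $H$ of lines is specified, $M^\circ$ denotes the matrix obtained from $M$ by setting the lines in $H$ to zero. We write $\langle M,N\rangle:=\tr M^TN$, and put $\sigma_i(M):=0$ for $i>n$.

\subsection{Linear Algebra}

Let $M$ be an $n\times n$ matrix. The {\it scores} of its rows and of its columns are, respectively, the diagonal entries of
$$M(I+M^TM)^{-1}M^T\qquad\text{and}\qquad M^T(I+MM^T)^{-1}M=I-(I+M^TM)^{-1}.$$
The row scores and the column scores each add up to
$$\rho(M):=\sum_i\frac{\sigma_i(M)^2}{1+\sigma_i(M)^2}.$$
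We record two elementary facts.

\begin{itemize}
\item[(F1)] At most $2\rho(M)$ singular values of $M$ exceed $1$. The squares of the others add up to at most $2\rho(M)$.
\item[(F2)] Multiplying a line of score $\phi$ by $a$ multiplies $\det(I+M^TM)$ by $1+(a^2-1)\phi$.
\end{itemize}

For a row, (F2) is the formula for the determinant of a rank one update. For a column, use $\det(I+M^TM)=\det(I+MM^T)$.

\begin{lemma}\label{lemma:delete}
Let $H$ be a set of lines of $M$ with total score $h$, and let $s:=\lfloor2h\rfloor$. Then for all $i\ge1$
$$1+\sigma_{i+s}(M)^2\le4\big(1+\sigma_i(M^\circ)^2\big).$$
\end{lemma}

\begin{proof}
Let $M'$ be obtained from $M$ by zeroing only the rows in $H$, and let $h_1$ be their total score. Put $N:=I+M^TM$ and $N':=I+M'^TM'$. The matrix $N^{-1/2}(N-N')N^{-1/2}$ is positive semidefinite with trace $h_1$, so at most $\lfloor2h_1\rfloor$ of its eigenvalues exceed $1/2$. Hence $z^TN'z\ge\frac12z^TNz$ on a subspace of codimension at most $\lfloor2h_1\rfloor$. By the minimax principle,
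$$1+\sigma_{i+\lfloor2h_1\rfloor}(M)^2\le2\big(1+\sigma_i(M')^2\big).$$
As $N'\preceq N$, the column scores of $M'$ are at most those of $M$. Repeating the argument for the columns of $M'$ gives the claim.
\end{proof}

\subsection{Compression lemma}

We say that $L$ is a {\it $(\gamma,T)$-matrix} if $L_{ij}=a_i\cdot b_j$ for vectors $a_1,\dots,a_n,b_1,\dots,b_n$ whose squared lengths are each at most $\gamma$ and add up to at most $T$. The next lemma takes the place of an $\eps$-net. Its advantage is that one inequality controls all scales together.

\begin{lemma}\label{lemma:compress}
There are families $\CF_0=\{0\},\CF_1,\CF_2,\dots$ of $n\times n$ matrices, with $|\CF_s|\le n^{4s}$, such that the following holds. For every $(1,T)$-matrix $L$ there are $m\ge0$ and $L_s\in\CF_s$ $(0\le s\le m)$ whose errors $\eps_s:=\|L-L_s\|_\infty$ satisfy
$$\eps_m\le\frac2n\qquad\text{and}\qquad\sum_{s<m}\eps_s^2\le32T.$$
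\end{lemma}

\begin{proof}
Let $\CK$ be the convex set of positive definite $2n\times2n$ matrices with diagonal entries at most $2$. On $\CK$ consider
$$f(Z):=\tr Z-\log\det Z-2n,$$
which is non-negative and vanishes at $I$. Its second derivative at $Z$ in a symmetric direction $D$ is $\|Z^{-1/2}DZ^{-1/2}\|_F^2$. This is at least $\frac14\|D\|_\infty^2$, because
$$|D_{ij}|\le\|Z^{1/2}e_i\|\,\|Z^{-1/2}DZ^{-1/2}\|\,\|Z^{1/2}e_j\|\le2\|Z^{-1/2}DZ^{-1/2}\|.$$
Consequently, if $Z$ minimizes $f$ on a convex subset of $\CK$ containing $Z'$, then
\begin{equation}\label{strong}
f(Z')-f(Z)\ge\tfrac18\|Z'-Z\|_\infty^2.
\end{equation}

A {\it hint} is a constraint $p/n\le Z_{i,n+j}\le(p+1)/n$, with integers $1\le i,j\le n$ and $-n\le p<n$. There are at most $n^4$ hints. If a list of $s$ hints can be satisfied in $\CK$, then $f$ has a unique minimizer subject to them, since $f$ is strictly convex with compact sublevel sets. Let $\CF_s$ consist of the upper right $n\times n$ blocks of these minimizers.

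Given $L$, let $Z^*$ be the identity plus the Gram matrix of $a_1,\dots,a_n,b_1,\dots,b_n$. Then $Z^*\in\CK$, its upper right block is $L$, and $f(Z^*)\le T$. Start with no hints, so that $Z_0=I$ and $L_0=0$. As long as $\eps_s>2/n$, add a hint satisfied by $Z^*$ at an entry where the error equals $\eps_s$. Let $Z_{s+1}$ be the new minimizer and $L_{s+1}$ its block. The chosen entry moves by at least $\eps_s-1/n\ge\eps_s/2$, so \eqref{strong} gives
$$f(Z_{s+1})-f(Z_s)\ge\eps_s^2/32.$$
As $f(Z_s)\le f(Z^*)\le T$ for all $s$, the process stops and the bound follows.
\end{proof}

\subsection{Probability}

We use Hoeffding's inequality: a sum $\sum c_i\xi_i$ with independent uniform signs $\xi_i$ exceeds $t>0$ with probability at most $\exp(-t^2/2\sum c_i^2)$. In particular, the probability that fewer than $N/4$ of $N$ random signs disagree with a prescribed pattern is at most $e^{-N/8}$.

For a matrix $L$, let $L^-$ keep the entries with $L_{ij}E_{ij}<0$ and be zero elsewhere. We call $L$ {\it compatible} if $L^-=0$. Notice that
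\begin{equation}\label{compatible}
X-A\ \text{ is compatible for every } X\in\CB,
\end{equation}
since $E_{ij}(X-A)_{ij}=1+E_{ij}(X-Y)_{ij}\ge0$.

\begin{lemma}\label{lemma:sign}
There is a constant $C$ such that, with probability $1-o(1)$, for all $\gamma>0$ and $T\ge0$, every $(\gamma,T)$-matrix $L$ satisfies
$$\|L\|_F^2\le C\big(\|L^-\|_F^2+\gamma T\log n\big).$$
\end{lemma}

\begin{proof}
By homogeneity we can take $\gamma=1$. Let $t$ range over the powers of $2$ in $[2/n,1]$. We claim that with probability $1-o(1)$, for all $t$, all $s$ and all $F\in\CF_s$,
\begin{equation}\label{count}
\#\{|F_{ij}|>2t\}\le4\,\#\{|F^-_{ij}|>2t\}+56s\log n.
\end{equation}
Indeed, this is trivial if the left side is at most $56s\log n$, which covers $s=0$. Otherwise it fails with probability at most $n^{-7s}$. The union bound gives $\log_2n\sum_{s\ge1}n^{-3s}=o(1)$.

Assume \eqref{count}. Given $L$, apply Lemma \ref{lemma:compress} and let $s(t)$ be the first index with $\eps_s\le t$. Put $F:=L_{s(t)}$. If $|L_{ij}|>3t$, then $|F_{ij}|>2t$. If $|F_{ij}|>2t$, then $|L_{ij}|>t$ and the two entries have the same sign. Therefore
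$$\#\{|L_{ij}|>3t\}\le4\,\#\{|L^-_{ij}|>t\}+56s(t)\log n.$$
Multiply by $t^2$ and sum over $t$. We have $\sum_{t<a}t^2\le\frac43a^2$ for any $a\ge0$, and $s(t)\le\#\{s<m:\eps_s>t\}$. So the right side becomes at most
$$\tfrac{16}3\|L^-\|_F^2+75\log n\sum_{s<m}\eps_s^2=O\big(\|L^-\|_F^2+T\log n\big).$$
On the left, each entry with $|L_{ij}|>12/n$ contributes at least $L_{ij}^2/36$. The squares of the remaining entries add up to at most
$$\frac{12}n\sum_{i,j}|L_{ij}|\le\frac{6}n\sum_{i,j}\big(\|a_i\|^2+\|b_j\|^2\big)\le6T.$$
Adding the two parts proves the lemma.
\end{proof}

We call $E$ {\it good} if it satisfies the conclusion of Lemma \ref{lemma:sign}. This is the only property of $E$ needed for Theorem \ref{theorem:main}. We can now prove the key lemma.

\begin{lemma}\label{lemma:key}
There is a constant $C_0\ge1$ such that the following holds for every good $E$, every $k>0$ and every $\tau\ge0$. Let $\Delta$ be compatible, and assume that $\|\Delta-L\|_F\le\tau$ for some $L$ of rank at most $k$. Then there is a set $H$ of at most $C_0k\log n$ lines such that
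$$\|\Delta^\circ\|_F^2\le C_0\tau^2.$$
\end{lemma}

\begin{proof}
There are finitely many sets of lines, so the case $\tau=0$ follows by a limit. Let $\tau>0$ and put $\gamma:=\tau/(\sqrt k\log n)$. Write $D_x$ for the diagonal matrix with diagonal $x$. Choose weights $x,y\in(0,1]^n$ minimizing
$$\|D_xLD_y\|_*-\gamma\sum_i\log x_i-\gamma\sum_j\log y_j.$$
The minimum exists, as the expression tends to infinity when a weight tends to zero. Let $L':=D_xLD_y$, and let $H$ be the set of lines with weight less than $1$.

Recall that $\|L'\|_*$ is the minimum of $\frac12(\sum\|a_i\|^2+\sum\|b_j\|^2)$ over all factorizations $L'_{ij}=a_i\cdot b_j$. Fix an optimal one. If we replace $x_i$ by $\theta x_i$ and $a_i$ by $\theta a_i$, the minimality of the weights gives
$$\tfrac12(\theta^2-1)\|a_i\|^2-\gamma\log\theta\ge0\qquad\text{for }0<\theta\le1/x_i.$$
Differentiating at $\theta=1$, we get $\|a_i\|^2\le\gamma$, with equality if $x_i<1$. The same holds for the $b_j$. Hence $L'$ is a $(\gamma,T)$-matrix with
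$$\gamma|H|\le T:=2\|L'\|_*\le2\sqrt k\,\|L'\|_F.$$

Since $\Delta$ is compatible, $\|(L')^-\|_F\le\|L^-\|_F\le\tau$. By Lemma \ref{lemma:sign},
$$\|L'\|_F^2\le C\big(\tau^2+2\tau\|L'\|_F\big),$$
so $\|L'\|_F=O(\tau)$. It follows that $|H|=O(\sqrt k\,\tau/\gamma)=O(k\log n)$. Finally, $L=L'$ outside $H$, so $\|\Delta^\circ\|_F\le\|L'\|_F+\tau=O(\tau)$.
\end{proof}

\section{Proof of Theorem \ref{theorem:main}}\label{section:main}

\subsection{The algorithm}

Let $\eta$ be a small positive constant, chosen below, and put $\kappa:=1/\lceil\eta^{-1}\log n\rceil$. The algorithm maintains a matrix $X\in\CB$ and weights $x_i,y_j\in\{1,\frac12,\frac14,\dots\}$ on the lines. Initially $X=Y$ and all weights are $1$. At any time, put
$$M:=nD_xXD_y,\qquad\rho:=\rho(M),$$
and define the convex quadratic function
$$q(X'):=\tr\big(M'(I+M^TM)^{-1}M'^T\big),\qquad\text{where }M':=nD_xX'D_y.$$
Notice that $q(X)=\rho$. All scores refer to $M$. We make the following moves for as long as one of them is possible.

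\begin{itemize}
\item[(a)] If a line has score more than $4\kappa$, halve its weight.
\item[(b)] If a line has weight less than $1$ and score less than $\kappa/6$, double its weight.
\item[(c)] Compute a minimizer of $q$ over $\CB$, and round it to a nearest matrix $X'\in\CB$ for which $n^4(X'-Y)$ has integer entries. If $q(X')\le\rho-1$, replace $X$ by $X'$.
\end{itemize}

At the end we output $\hat A$, where $\hat A_{ij}$ is the one of $Y_{ij}\pm1$ nearer to $X_{ij}$, with ties broken arbitrarily.

To bound the running time, consider
$$\Phi:=\log\det(I+M^TM)+\kappa\sum_i\log_2\frac1{x_i}+\kappa\sum_j\log_2\frac1{y_j}\ \ge0.$$
By (F2), move (a) changes $\Phi$ by at most $-3\kappa+\kappa$, and move (b) by at most $\kappa/2-\kappa$. By the concavity of $\log\det$, move (c) changes it by at most $q(X')-\rho\le-1$. Initially $\Phi\le n\log(1+n^2\|Y\|^2)$. So the number of moves is polynomial, and so are the bit lengths of the weights and of $X$. Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. Thus the algorithm is polynomial.

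The rounding in (c) changes $\sqrt q$ by at most $n^{-2}$, and $\rho\le n$. Hence in the final state
\begin{equation}\label{stop}
\min_{\CB}q>\rho-2.
\end{equation}

\subsection{The final state}

Assume that $E$ is good and $\rank A\le r\le n$. In the final state, put
$$B:=nD_xAD_y,\qquad\Delta:=M-B,\qquad k:=\rho+r.$$
By \eqref{compatible}, $\Delta$ is compatible. By (F1), it is within Frobenius distance $\sqrt{2k}$ of a matrix of rank at most $2k$. Lemma \ref{lemma:key} provides a set $H$ of lines with
\begin{equation}\label{H}
|H|\le2C_0k\log n,\qquad\|\Delta^\circ\|_F^2\le2C_0k.
\end{equation}
As move (a) is impossible, the total score $h$ of $H$ satisfies
$$h\le4\kappa|H|\le8C_0\eta k.$$
We take $\eta\le1/(8C_0)$, so that $h\le k$.

We are going to show that $k=O(r)$. The reason is that otherwise $q$ could be decreased by moving $X$ towards $A$ outside $H$. Until $\eta$ is fixed, the implied constants do not depend on it.

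Let $s:=\lfloor2h\rfloor$ and write $M=M_0+M_1$, where $M_0$ consists of the first $r+s$ terms of the singular value decomposition. We first check that
\begin{equation}\label{tail}
\|M_1\|_F^2=O(k).
\end{equation}
Since $M^\circ=B^\circ+\Delta^\circ$ and $\rank B^\circ\le r$, we have $\sum_{i>r}\sigma_i(M^\circ)^2\le\|\Delta^\circ\|_F^2$. By (F1), the singular values of $M_1$ not exceeding $1$ contribute at most $2\rho$. There are at most $2\rho$ others, and by Lemma \ref{lemma:delete} they contribute at most $8\rho+4\|\Delta^\circ\|_F^2$. This proves \eqref{tail}.

Next, let $G:=M(I+M^TM)^{-1}$, so that $\|G\|\le1$. The squared length of each line of $G$ is at most the score of that line, because $(I+M^TM)^{-2}\preceq(I+M^TM)^{-1}$. Thus $\|G-G^\circ\|_F^2\le h$. Consider the identity
$$\langle G,\Delta^\circ\rangle=\langle G,M_1\rangle-\langle G-G^\circ,M_1\rangle+\langle G,\Delta^\circ-M_1^\circ\rangle.$$
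The first term is at least $\rho-r-s=k-2r-s$. The second is $O(\sqrt{hk})$, by \eqref{tail}. In the third, the matrix $\Delta^\circ-M_1^\circ=M_0^\circ-B^\circ$ has rank at most $2r+s$ and Frobenius norm $O(\sqrt k)$. So its nuclear norm, and with it the third term, is $O(\sqrt{(r+h)k})$. As $r+h\le2k$, we obtain
$$\langle G,\Delta^\circ\rangle\ge k-C_1\sqrt{(r+h)k}$$
with an absolute constant $C_1\ge1$.

Fix $\eta:=1/(64C_0C_1^2)$, so that $h\le k/(8C_1^2)$. Suppose that $k\ge16C_0C_1^2r$. Then $\langle G,\Delta^\circ\rangle\ge k/2$. Put $\theta:=1/(4C_0)$ and $X':=X-\theta(X-A)^\circ$. Each entry of $X'$ lies between the corresponding entries of $X$ and $A$, so $X'\in\CB$. By \eqref{H},
$$q(X')\le\rho-2\theta\langle G,\Delta^\circ\rangle+\theta^2\|\Delta^\circ\|_F^2\le\rho-\frac{k}{8C_0}\le\rho-2,$$
contradicting \eqref{stop}. Hence $k=O(r)$, and $|H|=O(r\log n)$.

As move (b) is impossible and all scores add up to $2\rho$, at most $12\rho/\kappa=O(r\log n)$ lines have weight less than $1$. If the entry $(i,j)$ lies outside these lines and outside $H$, then
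\begin{equation}\label{final}
|X_{ij}-A_{ij}|\le\frac1n\|\Delta^\circ\|_F=O(n^{-1/2}).
\end{equation}
Thus $\hat A_{ij}=A_{ij}$, and the theorem is proved. \qed

\section{Proof of Theorem \ref{theorem:exact}}\label{section:exact}

Theorem \ref{theorem:main} does not tell us which lines of $\hat A$ are wrong. We will find a submatrix with no errors and rebuild $A$ from it.

Let $K:=\lceil C_2\log n\rceil$. Here $C_2$ exceeds $C_0$ and the constant of Theorem \ref{theorem:main}, and is so large that $2^K\ge(2n^2+1)^4$. We assume that $d:=d(A)>16Kr$. With probability $1-o(1)$, $E$ is good and has the following property.

\begin{itemize}
\item[(P)] If $v$ is in the row space of $A$ and, for some $i$, we have $v_jE_{ij}\ge0$ for all but at most $4Kr$ indices $j$, then $v=0$. The same holds for columns.
\end{itemize}

Indeed, the vectors of an $r$-dimensional subspace have at most $(2n+1)^r$ sign patterns in $\{-,0,+\}^n$, by the standard bound on the number of faces of a hyperplane arrangement. Each non-zero pattern has at least $d$ non-zero signs, and $4Kr<d/4$. So (P) fails with probability at most $2n(2n+1)^re^{-d/8}=o(1)$.

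\vskip2mm

{\it Choosing a submatrix.} Let $X$ be a submatrix of $\hat A$ minimizing
$$K\rank X+(\text{the number of deleted lines}).$$
It can be found in polynomial time. To see this, suppose that we keep a set $R$ of rows and delete a set $J$ of columns. Then $\rank X+|J|$ is the dimension of the span of the rows of $\hat A$ in $R$ and the unit vectors $e_j$, $j\in J$. The objective is therefore a submodular function of $R\sqcup J$, and such functions can be minimized in polynomial time \cite{GLS}.

By Theorem \ref{theorem:main}, the minimum is at most $2Kr$. So $\rank X\le2r$, and at most $2Kr$ lines are deleted. By minimality,
\begin{equation}\label{minimal}
\text{deleting $m$ lines of $X$ lowers its rank by at most $m/K$.}
\end{equation}
Edmonds' theorem \cite{Edm} says that a family of vectors contains $K$ disjoint bases of its span if, for all $m$, deleting any $m$ of them lowers the dimension by at most $m/K$. Hence $X$ has $K$ disjoint row bases and $K$ disjoint column bases.

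Let $A'$ be the corresponding submatrix of $A$. It has rank $r$, as $d>2Kr$. Put $\Delta:=X-A'$. This matrix is compatible and has entries in $\{0,\pm2\}$. We call its non-zero entries {\it errors} and denote their number by $w$. Some row basis of $X$ contains at most $w/K$ errors, and so does some column basis. Fix two such bases.

\vskip2mm

{\it There are few errors.} A matrix is determined by its entries in a row basis and a column basis. As $A$ is fixed, $X$ is thus determined by the deleted lines, the indices of the two bases, and the positions and signs of the errors in them. For a given $w$, the number of possibilities is at most
$$(2n+1)^{2Kr+4r}(2n^2+1)^{2w/K}\le(2n+1)^{6Kr}2^{w/2}.$$
For each of them, $\Delta$ is compatible with probability $2^{-w}$. Summing over $w>2K^2r$ gives at most
$$4\big((2n+1)^62^{-K}\big)^{Kr}=o(1).$$
So with probability $1-o(1)$ we have $w/K\le2Kr$.

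\vskip2mm

{\it There are no errors.} Let $J_1$ be the set of columns that contain an error of the chosen row basis, so that $|J_1|\le2Kr$. Outside $J_1$, each row of this basis agrees with a row of $A$. Hence, outside $J_1$, every row of $X$ agrees with a vector in the row space of $A$, and so does every row of $\Delta$. As $\Delta$ is compatible, (P) shows that $\Delta$ vanishes outside $J_1$. In the same way, it vanishes outside a set of at most $2Kr$ rows.

A non-zero vector in the row or column space of $A'$ has at least $d-2Kr>2Kr$ non-zero coordinates. So the row spaces of $A'$ and $\Delta$ meet only in zero, and so do their column spaces. It follows that
$$\rank X=r+k,\qquad\text{where }k:=\rank\Delta.$$
Suppose that $k>0$. Apply Lemma \ref{lemma:key} with $\tau=0$ to $\Delta$, padded with zeros. All errors are covered by at most $C_0k\log n<Kk$ lines. Deleting these lines from $X$ leaves a submatrix of $A$, and so lowers the rank by at least $k$. This contradicts \eqref{minimal}. Hence $X=A'$.

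\vskip2mm

{\it Rebuilding $A$.} The row space of $X$ is the restriction of the row space of $A$ to the retained columns. For each $1\le i\le n$, find by linear programming a vector in this space whose coordinates are within $1$ of the corresponding $Y_{ij}$. The restriction of the $i$th row of $A$ is a solution. By \eqref{compatible} and (P), it is the only one.

We now know all retained columns of $A$ in full. They span the column space, so the same procedure, applied to columns, recovers the deleted ones. \qed

\section{Proof of Theorem \ref{theorem:sdp}}\label{section:sdp}

Put $\ell:=1/(600\log n)$, $P:=UU^T$, $P':=VV^T$ and $F:=UV^T$. We look for a matrix $N$ with $\|N\|\le1$ such that
$$Z:=F+(I-P)N(I-P')\quad\text{satisfies}\quad Z_{ij}E_{ij}\ge\tfrac14\sqrt{\ell/n}\ \text{ for all }i,j.$$
For such $N$ we have $\|Z\|\le1$ and $\langle Z,A\rangle=\|A\|_*$. By \eqref{compatible}, every $X\in\CB$ then satisfies
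\begin{equation}\label{growth}
\|X\|_*\ge\langle Z,X\rangle\ge\|A\|_*+\tfrac14\sqrt{\ell/n}\,\sum_{i,j}|X_{ij}-A_{ij}|,
\end{equation}
which proves the theorem. We will take $N_{ij}:=\sqrt{S_{ij}}\,E_{ij}$, with a deterministic matrix $S$ chosen so that the two projections change no sign.

For a matrix $S$ with non-negative entries, let $\nu(S)$ be its largest line sum. Let $Q$ and $Q'$ be the entrywise squares of $P$ and $P'$. Their line sums are diagonal entries of $P$ and $P'$, hence at most $\ell$. So the linear map
$$\CQ(S):=3(QS+SQ'+QSQ')$$
satisfies $\nu(\CQ(S))\le9\ell\,\nu(S)$. Put $\Lambda:=32\log n$, so that $9\ell\Lambda\le1/2$. Let $S^{(0)}_{ij}:=16F_{ij}^2+\ell/n$, so that $\nu(S^{(0)})\le17\ell$. The series
$$S:=\sum_{m\ge0}\Lambda^m\CQ^m(S^{(0)})$$
converges, and we have $\nu(S)\le34\ell$ and $S=S^{(0)}+\Lambda\CQ(S)$.

Write $Z=F+N-W$, where $W:=PN+NP'-PNP'$. The entry $W_{ij}$ is a linear combination of the entries of $E$. The squares of its coefficients add up to at most $\CQ(S)_{ij}\le S_{ij}/\Lambda$. By Hoeffding's inequality,
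$$\P\big(|W_{ij}|>\tfrac12\sqrt{S_{ij}}\big)\le2e^{-\Lambda/8}=2n^{-4}.$$
Also $|F_{ij}|\le\frac14\sqrt{S_{ij}}$. Thus, with probability $1-o(1)$, we have $Z_{ij}E_{ij}\ge\frac14\sqrt{S_{ij}}\ge\frac14\sqrt{\ell/n}$ for all $i,j$.

Finally, the tail bound for matrix Rademacher series \cite{Tro} says, in this case, that $\P(\|N\|\ge t)\le2n\exp(-t^2/2\nu(S))$. For $t=1$, this is at most $2n^{1-600/68}=o(1)$. \qed

\vskip2mm

By \eqref{growth}, it is enough to solve the convex program to within $1/n$ and round each entry to the nearer of $Y_{ij}\pm1$. So this method is also polynomial.

\section{Extensions}\label{section:extension}

Theorems \ref{theorem:main} and \ref{theorem:exact} hold for iid noise with any fixed, known distribution on a finite set of rational numbers. The constants then depend on the distribution. After shifting and rescaling $Y$, we can assume that the extreme values of the noise are $\pm1$. Let $p>0$ be the smaller of their probabilities. Redefine $L^-$ to keep the entries where $E_{ij}=-\operatorname{sign}L_{ij}$. Then \eqref{compatible} still holds, and three changes are needed.

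\begin{itemize}
\item In \eqref{count} and (P), use Chernoff's bound. Among $N$ prescribed signs, at least $pN/2$ are opposed by an extreme value of the noise, except with probability $e^{-pN/8}$.
\item At the end of the algorithm, round each entry of $Y-X$ to the nearest possible noise value. By \eqref{final}, the result is correct outside $O(r\log n)$ lines.
\item In Section \ref{section:exact}, each error has boundedly many possible values, and a fixed matrix with $w$ non-zero entries is compatible with probability at most $(1-p)^w$. The count goes through with a larger $C_2$.
\end{itemize}

These results depend on the noise having atoms. For gaussian noise exact recovery of a real matrix is impossible, and perturbation bounds remain the appropriate tool.

We have not found a common generalization of Theorems \ref{theorem:exact} and \ref{theorem:sdp}. A natural hypothesis would be that the rows of $A$ contain $C\log n$ disjoint bases, and so do the columns. We do not know whether this suffices for exact recovery in polynomial time.

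\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{section:lower}

Let $t:=\lfloor\frac12\log_2n\rfloor$, so that $rt\le n/2$. Divide the first $rt$ rows into $r$ blocks of size $t$. A {\it cell} is the intersection of a block and a column. Let $A$ be constant on each cell, with independent values uniform in $\{0,2\}$, and let the other rows be zero. Then $\rank A\le r$.

Call a cell {\it ambiguous} if $Y$ equals $1$ throughout it. Cells are ambiguous independently, with probability $2^{-t}\ge n^{-1/2}$. Given $Y$, the values of $A$ on the ambiguous cells are independent and uniform in $\{0,2\}$.

Go through the blocks in turn, and choose in each the first $t$ ambiguous cells in columns not used before. At least $n/2$ columns are always available, so this fails with probability at most $r\exp(-\Omega(\sqrt n))=o(1)$. Match the chosen cells of each block with its $t$ rows. We obtain $rt$ entries, determined by $Y$, no two of which share a line.

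Given $Y$ and the output of the estimator, each of these entries is wrong with probability at least $1/2$, independently of the others. So with probability $1-o(1)$, at least $rt/3\ge\frac15r\log n$ of them are wrong. Each needs its own line. \qed

\vskip2mm

For $r=1$, this matrix has $d(A)=t$ and $\ell(A)=1/t$ with probability $1-o(1)$. There are $\Omega(\sqrt n)$ ambiguous cells, and the support of $v_1$ determines their values. So no method finds $v_1$ exactly with probability bounded away from zero. This shows that the logarithms in Theorems \ref{theorem:exact} and \ref{theorem:sdp} are necessary.

\end{document}
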